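# A Short Proof of the Sample Complexity of Guided Zeroth-Order Methods with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we revisit the theorem of Hikima, Sawada, and Fujino that their guided zeroth-order methods reach an $\epsilon$-stationary point with $O(\sigma^3d^4\epsilon^{-6})$ samples. Their proof follows a smoothed objective that changes at every iteration, and it uses fourteen lemmas. We give a proof without smoothing: one Taylor estimate for the objective itself, followed by a telescoping sum. It keeps their algorithms, step size, and output distribution, and it needs only two of their four assumptions. We also resolve a discrepancy in the theorem, whose smoothing parameter is $\Theta(\epsilon d^{-1})$ in the original proof but is printed as $\Theta(\epsilon d^{-3/2})$ in the statement. We prove the claimed bound for the former value. For the latter value the claim is false, and the exact order in the dimension is $d^{11/2}$.

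## 1. Introduction

This study concerns the problem

$$\min_{x\in\mathbb{R}^d}\ F(x):=\mathbb{E}_{\xi\sim D(x)}[f(x,\xi)],\tag{1}$$

where $F$ is bounded below and may be non-convex. The loss $f$ is known and differentiable, whereas $D(x)$ can only be sampled. This is the setting of performative prediction (Perdomo et al., 2020), and the cost of a method is the number of samples it draws.

Hikima et al. (2025) solve (1) by finite differences along a direction $u\sim\mathcal N(0,\Sigma)$, with $\Sigma$ stretched toward an average of $\nabla_xf$. Their main result, Theorem 4.7, bounds the sample complexity by $O(\sigma^3d^4\epsilon^{-6})$ however poor this guide is. Their Theorem 4.8 gives the same bound when the guide is computed from historical samples.

Their proof measures progress by the smoothed function $F_{\mu,\Sigma}(x):=\mathbb{E}[F(x+\mu u)]$. It has five parts:

1. expressing the mean of the estimator through $\nabla F_{\mu,\Sigma}$ by integration by parts;
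2. showing that $F_{\mu,\Sigma}$ is smooth;
3. bounding and summing the changes in $F_{\mu,\Sigma}$ caused by updates of $\mu$ and $\Sigma$;
4. passing from $\nabla F_{\mu,\Sigma}$ back to $\nabla F$ through $\Sigma^{-1}$;
5. bounding the second moment of the estimator by splitting $u$ into isotropic and guided components.

We measure progress by $F$ instead. The estimator has the form $(a+b+e)u$, where $a=\nabla F(x)^\top u$, $b$ is a Taylor remainder, and $e$ is centered noise. Given $u$, its expected inner product with $\nabla F(x)$ is therefore

$$a(a+b)\ \ge\ \tfrac12a^2-\tfrac12b^2.\tag{2}$$

This holds for every $u$, so no formula for the mean of the estimator is required. Parts 1–4 disappear, and part 5 reduces to the Cauchy–Schwarz and Jensen inequalities. The complete proof is in Appendix A and relies on no cited result. Appendix B, which the proof does not use, shows that the printed exponent of the smoothing parameter must be corrected.

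**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $I_d$ for the identity matrix, and $\operatorname{tr}$ for the trace. The relation $A\succeq B$ means that $A-B$ is positive semidefinite.

## 2. Related Work

### 2.1. Guided Zeroth-Order Methods

The guided covariance is due to Maheswaranathan et al. (2019), who observed that it gives a descent direction in expectation on a quadratic model. Cheng et al. (2021) analyzed prior-guided methods for convex objectives. Hikima et al. (2025) treated problem (1) by extending the Gaussian smoothing of Nesterov & Spokoiny (2017). Theirs is the only earlier proof of the theorem that we know of. Ryabchenko et al. (2026) and Chayti et al. (2026) use a guide as a control variate, so their results concern different algorithms.

### 2.2. Other Analyses of Zeroth-Order Methods

Our tools are standard, and the following studies are the closest.

**Descent along the sampled directions (Kozak et al., 2021).** Their Proposition 4.3 applies Young's inequality to the finite-difference error before averaging over directions, which is the idea in (2). They assume exact function values and independent isotropic directions of fixed length. We show that the same idea handles noisy values and history-dependent covariances, and that it replaces the whole smoothing analysis of the guided methods.

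**Stochastic gradient descent (Ghadimi & Lan, 2013; Ajalloeian & Stich, 2020).** Summing a descent inequality and returning a random iterate is the scheme of these studies. A recent instance with noisy function values is (arXiv:2612.06907). One could check the bias and noise conditions of Ajalloeian & Stich for the guided estimator and then invoke their descent lemma. Our Lemma 4.4 obtains the descent inequality directly from the expansion that such a check would need.

**Other estimators for problem (1) (Hikima & Takeda, 2025; Chayti et al., 2026; Lian et al., 2026).** These studies reach $O(d^2\epsilon^{-6})$ samples with many directions, residual tracking, and momentum, respectively. Hikima & Takeda already use only the two assumptions that we make. Their argument needs an estimator with small mean squared error, which one direction and $O(1)$ samples do not provide. The splitting $a+b+e$ also appears in Chayti et al., whose analysis requires an unbiased sketch of the gradient.

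## 3. Analyzed Methods

This section restates the methods of Hikima et al. (2025).

### 3.1. Gradient Estimator

Given $x$, $\mu>0$, $m\ge1$, and a positive definite $\Sigma$, draw $u\sim\mathcal N(0,\Sigma)$. Then draw independent samples $\xi^{1,i}\sim D(x+\mu u)$ and $\xi^{2,i}\sim D(x-\mu u)$ for $i=1,\dots,m$, and set

$$g:=\frac1m\sum_{i=1}^m\frac{f(x+\mu u,\xi^{1,i})-f(x-\mu u,\xi^{2,i})}{2\mu}\,u.\tag{3}$$

### 3.2. Guided Zeroth-Order Methods with New or Historical Samples

**Algorithm 1** (Hikima et al., 2025, Algorithms 1 and 2)

**Input:** $x_0$, a positive definite $\Sigma_0$, $\mu_0\ge\mu_{\min}>0$, $\eta,\alpha_0\in(0,1]$, $\gamma\in[0,1)$, $\beta>0$, $T\in\mathbb N$, and batch sizes $m_k,n_k$.

1. Draw $R\in\{0,\dots,T\}$ according to (5) below.
2. For $k=0,\dots,R-1$:
   - Compute $g_k$ by (3) with $(x_k,\mu_k,m_k,\Sigma_k)$, and set $x_{k+1}:=x_k-\beta g_k$.
   - Compute a guide $s_k$. Set $h_k:=s_k/\|s_k\|$, or $h_k:=0$ if $s_k=0$.
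   - Set $\Sigma_{k+1}:=\frac{\alpha_k}{d}I_d+(1-\alpha_k)h_kh_k^\top$.
   - Set $\mu_{k+1}:=\max(\eta\mu_k,\mu_{\min})$ and $\alpha_{k+1}:=1-\gamma(1-\alpha_k)$.
3. Return $x_R$.

In the first variant, $s_k$ is the average of $\nabla_xf(x_{k+1},\xi)$ over $n_k$ new samples from $D(x_{k+1})$. In the second, it is a weighted sum of such gradients over samples already drawn. Our analysis allows any $s_k$ that is determined before $u_{k+1}$ is drawn.

The step size and output distribution of the original theorem are

$$\beta:=\min\big(\bar\beta,\ T^{-2/3}d^{-1/3}\big),\qquad\bar\beta:=\frac{\alpha_0d}{48H((d+4)^2+25d^2)},\tag{4}$$

$$\Pr(R=k)\propto w_k:=\frac{\alpha_k}{d}-24H\beta\left(\frac{\alpha_k^2(d+4)^2}{d^2}+(1-\alpha_k)(25-23\alpha_k)\right),\tag{5}$$

where $H$ is the smoothness constant in Assumption 4.2. From the update rules, we use only that $\alpha_0\le\alpha_k\le1$, that $\mu_{\min}\le\mu_k\le\mu_0$, and that

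$$\Sigma_k\succeq\frac{\alpha_0}{d}I_d,\qquad\operatorname{tr}\Sigma_k\le1\qquad(k\ge1).\tag{6}$$

## 4. Theoretical Analysis

### 4.1. Assumptions and Definitions

**Assumption 4.1.** For all $x$, $\ \mathbb{E}_{\xi\sim D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$.

**Assumption 4.2.** The gradient $\nabla F$ is $H$-Lipschitz, where $H>0$.

**Comparison with the original assumptions.** These are Assumptions 4.1 and 4.4 of Hikima et al. (2025). We do not need their Lipschitz condition on $f$ or their Wasserstein condition on $D$.

**Definition 4.3.** The *sample complexity* is the number of samples $\xi$ drawn to ensure $\mathbb{E}[\|\nabla F(x_R)\|^2]\le\epsilon^2$.

We put $\Delta:=F(x_0)-\inf F$ and $\tau:=\max(1,\operatorname{tr}\Sigma_0)$. We take $\epsilon\in(0,1]$ and, since $\sigma$ is only an upper bound, $\sigma\ge1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\alpha_0$, $H$, $\Delta$, and $\tau$, but not on $d$, $\epsilon$, or $\sigma$.

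### 4.2. Sample Complexities of the Guided Methods

We begin with the effect of a single step.

**Lemma 4.4.** *Under Assumptions 4.1 and 4.2, let $g$ be given by (3), let $0<\beta\le1/(6H)$, and let $t\ge\max(1,\operatorname{tr}\Sigma)$. Then,*

$$\frac12\nabla F(x)^\top\Sigma\,\nabla F(x)\le\frac{F(x)-\mathbb{E}[F(x-\beta g)]}{\beta}+t^3\left(3H\beta\|\nabla F(x)\|^2+H^2\mu^2+\frac{H\beta\sigma^2}{4\mu^2}\right).$$

Summing this inequality gives the theorem.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, run either variant of Algorithm 1 with (4), (5), and*

$$\mu_0\le\frac{\alpha_0\epsilon}{6H\sqrt d},\tag{7}$$

*the other inputs being arbitrary. There is a constant $C\ge1$, depending only on $\alpha_0$, $H$, and $\Delta$, such that $\mathbb{E}[\|\nabla F(x_R)\|^2]\le\epsilon^2$ whenever*

$$T\ge C\max\left(\frac{d^4}{\epsilon^6},\ \frac{\sigma^3d}{\epsilon^3\mu_{\min}^3},\ \frac{\tau^3}{\epsilon^2}\right).\tag{8}$$

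*In particular, for $m_k=O(1)$ and $n_k=O(1)$, the sample complexity is*

- *(a) $O(\sigma^3d^4\epsilon^{-6})$ if $\mu_0$ and $\mu_{\min}$ are $\Theta(\epsilon d^{-1})$;*
- *(b) $O(\sigma^3d^{11/2}\epsilon^{-6})$ if $\mu_0$ and $\mu_{\min}$ are $\Theta(\epsilon d^{-3/2})$.*

Part (a) is Theorems 4.7 and 4.8 of Hikima et al. (2025), with the smoothing parameter used in their proof (their Appendix D.2.3).

Condition (7) is weaker than what that proof requires. Its final bound contains a term larger than $10^4d^2H^2\mu_0^2/\alpha_0^2$, so it needs $\mu_0\le\alpha_0\epsilon/(100Hd)$.

The last entry of (8) accounts for an arbitrary $\Sigma_0$. The first entry dominates it whenever $\operatorname{tr}\Sigma_0\le d^{4/3}$, for example when $\Sigma_0=I_d$.

The printed statement of their Theorem 4.7 pairs the parameter in (b) with the bound in (a). The next result shows that this pairing is false and that the exponent $11/2$ cannot be lowered.

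**Proposition 4.6.** *Let $f(x,\xi):=\sqrt{1+\|x\|^2}+\xi$ and $D(x):=\mathcal N(0,1)$. Run Algorithm 1 with (4), (5), $x_0=(\pi/2,0,\dots,0)$, $\Sigma_0=I_d/d$, $\alpha_0=\eta=m_k=1$, and $\mu_0=\Theta(d^{-3/2})$. If $T=o(d^{11/2})$, then*

$$\liminf_{d\to\infty}\ \mathbb{E}[\|\nabla F(x_R)\|^2]\ge\frac25.$$

This instance satisfies all four original assumptions uniformly in $d$: we have $\sigma=H=1$, the loss is $1$-Lipschitz in each argument, and $D$ is constant. Yet no fixed accuracy $\epsilon\le1/2$ is reached with $T=O(d^4)$.

*Remark 4.7.* Inequality (10) in the proof holds for every $0<\beta\le\bar\beta$ and $T\ge\tau^3$. Take $\mu_{\min}=\mu_0$ with equality in (7), and take $\beta=c\,\epsilon^4/(\sigma^2d^2)$ for a small constant $c$. Then (10) gives the smaller sample complexity $O(\sigma^2d^3\epsilon^{-6})$ for the same algorithms.

## 5. Conclusion

We derived the sample complexity of the guided zeroth-order methods from one descent inequality for the unsmoothed objective. The guide enters only through the two matrix bounds in (6), which explains why its quality and its variation across iterations do not affect the guarantee. Like the original proof, ours is a worst-case analysis. Quantifying the benefit of an accurate guide through the left-hand side of Lemma 4.4 is left for future work.

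## A. Proofs

### A.1. Technical facts

We use two textbook facts. First, integrating $(\nabla F(x+\theta y)-\nabla F(x))^\top y$ over $\theta\in[0,1]$ gives

$$|F(x+y)-F(x)-\nabla F(x)^\top y|\le\tfrac H2\|y\|^2.\tag{9}$$

Second, if $u\sim\mathcal N(0,\Sigma)$, then diagonalizing $\Sigma$ writes $\|u\|^2/\operatorname{tr}\Sigma$ as a convex combination of squared standard normal variables. Jensen's inequality therefore gives

$$\mathbb{E}\|u\|^2=\operatorname{tr}\Sigma,\qquad\mathbb{E}\|u\|^4\le3(\operatorname{tr}\Sigma)^2,\qquad\mathbb{E}\|u\|^6\le15(\operatorname{tr}\Sigma)^3.$$

### A.2. Proof of Lemma 4.4

*Proof.* Write $g=(a+b+e)u$, where

$$a:=\nabla F(x)^\top u,\qquad b:=\frac{F(x+\mu u)-F(x-\mu u)}{2\mu}-a,$$

and $e$ is the sampling error. By (9), $|b|\le H\mu\|u\|^2/2$. The samples are independent given $u$, so $\mathbb{E}[e\mid u]=0$ and $\mathbb{E}[e^2\mid u]\le\sigma^2/(2\mu^2)$ by Assumption 4.1. Hence,

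$$\begin{aligned}
\frac{\mathbb{E}[F(x-\beta g)\mid u]-F(x)}{\beta}
&\overset{(*)}{\le}-a(a+b)+\frac{H\beta}{2}\Big((a+b)^2+\frac{\sigma^2}{2\mu^2}\Big)\|u\|^2\\
&\overset{(**)}{\le}-\frac{a^2}{2}+\frac{b^2}{2}+H\beta\Big(a^2+b^2+\frac{\sigma^2}{4\mu^2}\Big)\|u\|^2\\
&\overset{(***)}{\le}-\frac{a^2}{2}+H\beta\|\nabla F(x)\|^2\|u\|^4+H^2\mu^2\Big(\frac{\|u\|^4}{8}+\frac{H\beta\|u\|^6}{4}\Big)+\frac{H\beta\sigma^2}{4\mu^2}\|u\|^2,
\end{aligned}$$

where $(*)$ is (9), $(**)$ uses (2) and $(a+b)^2\le2a^2+2b^2$, and $(***)$ uses $|a|\le\|\nabla F(x)\|\|u\|$ and the bound on $b$.

Now average over $u$. We have $\mathbb{E}[a^2]=\nabla F(x)^\top\Sigma\nabla F(x)$, and the three moments in Section A.1 are at most $t^3$, $3t^3$, and $15t^3$. The lemma follows because $\frac38+\frac{15}{4}H\beta\le1$. □

### A.3. Proof of Theorem 4.5

*Proof.* Since $R$ is independent of the other draws, we may run the recursion up to $x_{T+1}$ and select $x_R$ afterward. Put

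$$G_k:=\mathbb{E}\|\nabla F(x_k)\|^2,\qquad\lambda:=\frac{\alpha_0}{4d},\qquad\delta:=H^2\mu_0^2+\frac{H\beta\sigma^2}{4\mu_{\min}^2}.$$

From $\beta\le\bar\beta$ we get $3H\beta\le\lambda\le1/4$, so Lemma 4.4 applies to each step conditionally on the past. For $k=0$, take $t=\tau$ and bound its left-hand side below by zero. For $k\ge1$, (6) lets us take $t=1$ and bound the left-hand side below by $2\lambda\|\nabla F(x_k)\|^2$. Rearranging and then taking expectations gives

$$\begin{aligned}
0&\le\beta^{-1}\mathbb{E}[F(x_0)-F(x_1)]+\tau^3(\lambda G_0+\delta),\\
\lambda G_k&\le\beta^{-1}\mathbb{E}[F(x_k)-F(x_{k+1})]+\delta\qquad(1\le k\le T).
\end{aligned}$$

All expectations are finite by induction, because $F$ is bounded below. Adding these inequalities yields

$$\sum_{k=0}^TG_k\le\frac{\Delta}{\lambda\beta}+\frac{(T+\tau^3)\delta}{\lambda}+(1+\tau^3)G_0.$$

The term subtracted in (5) lies between $0$ and $24H\bar\beta\,((d+4)^2/d^2+25)=\alpha_0/(2d)$. Thus $\alpha_0/(2d)\le w_k\le1/d$, and so $\Pr(R=k)\le2/(\alpha_0T)$. Since $T\ge\tau^3$, we obtain

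$$\mathbb{E}\|\nabla F(x_R)\|^2\le\frac{16}{\alpha_0^2}\left(dH^2\mu_0^2+\frac{d\Delta}{\beta T}+\frac{dH\beta\sigma^2}{\mu_{\min}^2}+\frac{\tau^3G_0}{T}\right).\tag{10}$$

It remains to insert the parameters. We have $T\ge Cd^4$ and $\bar\beta\ge\alpha_0/(2400Hd)$, so $\beta=T^{-2/3}d^{-1/3}$ once $C$ is large. Also, (9) with $y=-\nabla F(x_0)/H$ gives $G_0\le2H\Delta$. By (7) and (8), the right-hand side of (10) is then at most

$$\frac49\epsilon^2+\frac{16}{\alpha_0^2}\left(\frac{\Delta}{C^{1/3}}+\frac{H}{C^{2/3}}+\frac{2H\Delta}{C}\right)\epsilon^2,$$

which is at most $\epsilon^2$ for large $C$. Each iteration draws at most $2m_k+n_k=O(1)$ samples, so (a) and (b) follow by substituting $\mu_{\min}$ into (8). □

## B. Proof of Proposition 4.6

*Proof.* Here $F(x)=\sqrt{1+\|x\|^2}$, and $\Sigma_k=I_d/d$ and $\mu_k=\mu_0$ for all $k$. We track the test function

$$\psi(x):=\mathbb{E}_\omega[\cos(\omega^\top x)],\qquad\omega\text{ uniform on }\{-1,1\}^d.$$

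It satisfies $\psi(x_0)=0$. Since $\mathbb{E}[\omega\omega^\top]=I_d$, both $\psi$ and $\nabla\psi$ are $1$-Lipschitz, and

$$1-\psi(x)\le\min\Big(2,\frac{\|x\|^2}{2}\Big)\le\frac52\cdot\frac{\|x\|^2}{1+\|x\|^2}=\frac52\|\nabla F(x)\|^2.$$

It therefore suffices to show that $\mathbb{E}[\psi(x_k)]\le o(1)$ uniformly in $k$.

In the notation of Section A.2, put $q:=a+b$. One step from $x$ leads to

$$x^+=y-\beta qu,\qquad y:=x-\nu zu,\qquad\nu:=\frac{\beta}{\sqrt2\,\mu_0}=\Theta(\beta d^{3/2}),$$

where $z\sim\mathcal N(0,1)$ is independent of $u$. For every $\omega$, the variable $\omega^\top u$ is standard normal. Averaging over $z$ multiplies $\cos(\omega^\top x)$ by $\exp(-\nu^2(\omega^\top u)^2/2)$, and averaging over $u$ then gives

$$\mathbb{E}[\psi(y)]=\rho\,\psi(x),\qquad\rho:=(1+\nu^2)^{-1/2}.$$

Next, $|q|\le\|u\|$ because $F$ is $1$-Lipschitz, and $\mathbb{E}[q^2]\le2/d+3\mu_0^2/2=O(1/d)$. Applying (9) to $\psi$ at $y$ and using $\|\nabla\psi(y)-\nabla\psi(x)\|\le\nu|z|\|u\|$, we get

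$$\psi(x^+)-\psi(y)\le\beta|q|\big(|\nabla\psi(x)^\top u|+\nu|z|\|u\|^2\big)+\tfrac12\beta^2\|u\|^4.$$

We have $\mathbb{E}[(\nabla\psi(x)^\top u)^2]\le1/d$ and $\mathbb{E}\|u\|^4\le3$. By the Cauchy–Schwarz inequality, the mean of the right-hand side is bounded, uniformly in $x$, by a number

$$r=O\big(\beta/d+\beta\nu/\sqrt d+\beta^2\big)=O(\beta/d+\beta^2d).$$

Thus $\mathbb{E}[\psi(x_{k+1})]\le\rho\,\mathbb{E}[\psi(x_k)]+r$. Using $\psi(x_0)=0$, $1-\rho\ge(1-\rho^2)/2$, and $\beta\le1/d$, we obtain for every $k$

$$\mathbb{E}[\psi(x_k)]\le\frac{r}{1-\rho}\le2r(1+\nu^{-2})=O\Big(\frac1d+\frac{1}{\beta d^4}\Big).$$

Finally, $\beta d^4=\min\big(\bar\beta d^4,\,(d^{11/2}/T)^{2/3}\big)\to\infty$, so this bound tends to zero. □
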